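# How Much Can a Low-Delay MAC Sleep? Tight Wake-Up–Delay Tradeoffs for Symmetric Collocated Queues with Ideal Carrier Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ collocated nodes sharing a slotted channel, with equal-rate Bernoulli arrivals and a fixed total load $\rho<1$. The low-delay protocol QZMAC has every node sense every slot. We ask how many wake-ups low delay really requires. We assume that sensing is error-free, that minislots are unlimited and take no time, and that nodes transmit only data packets.

There is a sharp threshold at $\mathcal E_c=\rho^{-1}\ln\frac1{1-\rho}$ wake-ups per packet. With a fixed budget below it, every protocol has mean delay $\Omega(N)$. Above it, the delay can be bounded independently of $N$. We determine the optimal delay for every budget and every $N$, up to factors depending only on $\rho$. At the threshold it is $\Theta(N^{1/3})$ if headers and acknowledgements may carry state information, and $\Theta(N^{1/2})$ if an awake node performs a single clear channel assessment and learns only that result and the fate of its own packet. The lower bounds hold for any number of minislots. The matching protocols use $O(N)$ minislots.

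## I. Introduction

Sensors in the Internet of Things run on batteries and keep their radios off whenever they can. Their medium access control (MAC) protocols, however, obtain low delay by listening. Hybrid protocols such as ZMAC [2] use carrier sensing to pass an unused slot to another node. Mohan, Chattopadhyay, Vatsa and Kumar [1] take this further with QZMAC, whose simulated delay is close to that of a centralized scheduler. Each QZMAC node maintains a copy of the polling state, and does so by sensing every slot. The network therefore spends $N/\rho$ wake-ups per packet. Sleep-wake operation is left as future work in [1]. At the other extreme, TDMA spends one wake-up per packet and has delay of order $N$. This paper determines what lies in between.

Earlier results address parts of this question. The protocol of Ouyang and Teneketzis [3] has delay at most $2N/(1-\rho)$, but all nodes follow the feedback of every slot. Raghavan and Upfal [4] prove an $\Omega(N)$ delay bound at high load for acknowledgement-based protocols, which do not sense the channel. For adversarial arrivals, Bender et al. [5] obtain constant throughput with polylogarithmically many channel accesses per packet, and Hradovich, Klonowski and Kowalski [6] study throughput when few stations may be switched on at once. The closest energy–delay law is that of Berry and Gallager [7]: on a single fading link, coming within $\delta$ of the minimum transmit power costs delay $\Omega(\delta^{-1/2})$.

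Our threshold can be guessed from the classical assumption that attempts are Poisson [8]. With $h$ attempts per slot and no collisions, the throughput is $1-e^{-h}$, so $h=\ln\frac1{1-\rho}$. But TDMA does better than this, and a protocol can use identities, clocks and piggybacked information to make its attempts more regular. The question is what such regularity costs in delay. To our knowledge, no earlier bound answers it.

### A. Our Contributions

All results are for the model of Sec. II.

- We prove that a protocol using $\mathcal E$ wake-ups per packet has mean delay at least $\frac{2N}{3\rho^2}\big(e^{-\rho\mathcal E}-(1-\rho)\big)$ (Sec. III-B). The bound is positive exactly when $\mathcal E<\mathcal E_c$.
- We then prove lower bounds near the threshold, first for all protocols (Sec. III-C) and then, by a coupling argument, a stronger one for protocols limited to a single clear channel assessment (CCA) per wake-up (Sec. III-D).
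- We design protocols that match these bounds up to constant factors (Sec. IV). Hence sharing state does not move the threshold, but it lowers the delay there from order $N^{1/2}$ to order $N^{1/3}$.

## II. Slot Structure and System Processes

We use the queueing model of [1]. There are $N\ge2$ nodes, initially empty. At the start of each slot $t=0,1,\dots$, each node independently receives a packet with probability $\lambda=\rho/N$. Let $A(t)$ be the total number of these arrivals, $Q_i(t)$ the backlog of node $i$ just after them, and $Q(t)=\sum_iQ_i(t)$. If $D(t)$ indicates a departure in slot $t$, then
$$Q(t+1)=Q(t)-D(t)+A(t+1).$$

**Channel access.** A slot opens with minislots $1,2,\dots$, whose duration we ignore. A node is *awake* in a slot if its radio is on at any point of it. An awake node with a nonempty queue may *attempt*. It then chooses a minislot and starts its packet there, unless another transmission has already begun, in which case it *defers*. Sensing is error-free. The slot is *idle* if nobody attempts, a *success* if exactly one node chose the earliest of the chosen minislots, and a *collision* otherwise.

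A collision discloses its starting minislot, but not the number or identities of the colliders. Nodes transmit only data packets. The receiver is always on and closes each slot with an acknowledgement. The model covers the polling and contention mechanisms of ZMAC and QZMAC. It excludes jamming signals, which [1] uses for alarms and resets.

**Delay and energy.** Let $K(t)$ be the number of awake nodes, and write $\langle X\rangle=\limsup_n\frac1n\sum_{t<n}\mathbb EX(t)$. The mean delay (through Little's law) and the number of wake-ups per packet are
$$W=\langle Q\rangle/\rho,\qquad \mathcal E=\langle K\rangle/\rho .$$
Always $W\ge1$. Since $Q$ falls by at most one per slot, $W<\infty$ implies $\mathbb EQ(n)=o(n)$. The departure rate is then $\rho$, and $\mathcal E\ge1$.

**Notation.** Put
$$\varepsilon=1-\rho,\qquad h_c=\ln(1/\varepsilon)>\rho,\qquad \mathcal E_c=h_c/\rho,\qquad J(h)=\frac{e^{-h}}{\varepsilon}-1+h-h_c\ \ge 0 .$$
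The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\rho$. We write $\delta^\pm=\max(\pm\delta,0)$ and take $1/0=\infty$.

## III. Optimal Delay under a Wake-Up Budget

**Information structure.** Every node knows $N$, $\rho$, its index, the time and its own arrivals. It may use private and shared randomness. We distinguish two classes of protocols.

- In $\Pi$, an awake node may sense every minislot and decode the successful packet and the acknowledgement. These may carry anything their senders know.
- In $\Pi_{\rm cca}\subset\Pi$, an awake node performs one CCA, at a minislot of its choice. If the channel is clear it may transmit at once, and it then learns whether it succeeded. It learns nothing else.

Let $W^*(N,\delta)$ and $W^*_{\rm cca}(N,\delta)$ be the infimum of $W$ over the two classes, subject to $\mathcal E\le\mathcal E_c+\delta$.

**Theorem 1.** *Fix $\rho\in(0,1)$. In the model of Sec. II, for all $N\ge2$ and $\delta\ge1-\mathcal E_c$,*
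$$W^*(N,\delta)\asymp N\delta^-+\min\big\{N^{1/3},\,1+(\delta^+)^{-1/2}\big\},$$
$$W^*_{\rm cca}(N,\delta)\asymp N\delta^-+\min\big\{N^{1/2},\,1+(\delta^+)^{-1}\big\}.$$

For example, $\mathcal E_c\approx2.56$ at $\rho=0.9$ and $\mathcal E_c\approx4.65$ at $\rho=0.99$.

### A. Our approach to the lower bounds

Fix a protocol with $W<\infty$ and $\mathcal E\le\mathcal E_c+\delta$. In the lower bounds we take averages along a sequence of horizons on which all the averages we use converge. Then $\langle\cdot\rangle$ is linear, $\langle Q\rangle\le\rho W$ and $\langle K\rangle\le\rho\mathcal E$.

The *data* $\omega_i$ of node $i$ consist of its arrivals and its private coins, one discrete coin per slot. We keep a *record* of the channel. It notes the outcome and starting minislot of each slot. After a success it *reveals* the sender, that is, it lists the sender's identity and data up to that slot. After a collision it reveals the two colliders of lowest index, a device taken from Molle [9]. Let $\mathcal G_t$ be generated by the shared randomness and the record before slot $t$.

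**Lemma 2.** *Given $\mathcal G_t$, the data $\omega_1,\dots,\omega_N$ are independent, and the actions of node $i$ up to and including slot $t$ are functions of $\omega_i$.*

*Proof.* Use induction on $t$. Whatever a node has observed is determined by the record and its own data, and hence so is its next action. Given the earlier record, each possible new entry imposes a separate condition on each $\omega_i$. For an unrevealed node, the condition is that it did not choose a minislot that would have revealed it. Conditioning a product law on a product event gives a product law. ∎

Conditionally on $\mathcal G_t$, let $a_i(t)$ be the probability that node $i$ attempts in slot $t$, and $p_i(t)\ge a_i(t)$ the probability that it is nonempty. Let $u_t$, $d_t$ and $\chi_t$ be the conditional probabilities of an idle slot, a success and a collision. Put $h_t=\sum_ia_i(t)$. Then
$$u_t=\prod_i(1-a_i(t))\le e^{-h_t},\qquad \langle u\rangle+\langle\chi\rangle=\varepsilon. \tag{1}$$
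A protocol can beat the Poisson calculation only by making some $a_i(t)$ large. This needs nodes that are publicly likely to be nonempty, and we show that these are costly in backlog.

### B. The threshold

**Proposition 3.** *Let $V=\rho^2W/N$. Every protocol in $\Pi$ with $W<\infty$ satisfies*
$$\langle e^{-h}\rangle\le\langle u\rangle+\tfrac78\langle\chi\rangle+\tfrac32V, \tag{2}$$
*and consequently*
$$W\ge\frac{2N}{3\rho^2}\Big(e^{-\rho\mathcal E}-(1-\rho)\Big). \tag{3}$$

The proof is in Sec. VI-A. Collisions also identify nonempty nodes, but the coefficient $7/8<1$ shows that they do not repay the slots they waste.

**Implication for a hybrid MAC.** The proof charges only attempts. So (3) holds even if overhearing is free, and no choice of polling and contention minislots avoids it.

### C. Delay near the threshold

Put $\Delta=\delta^++W/N$. When $\Delta$ is small, almost every slot must resemble the Poisson ideal. Let $L_t$ count the awake nodes that do not attempt. In a success by node $i$, let $\zeta_t=p_i(t)+\mathbb 1\{Q_i(t)\ge2\}$, and let $\zeta_t=0$ in other slots. Define the *defect*
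$$\xi_t=J(h_t)+L_t+\chi_t+(u_t-\varepsilon)^2+(d_t-\rho)^2+\zeta_t .$$

**Lemma 4.** *For every $n\ge1$ there is a window $I=\{t_0,\dots,t_0+n-1\}$ with*
$$\sum_{t\in I}\mathbb E\xi_t\le Cn\Delta,\qquad \mathbb EQ(t_0)+\mathbb EQ(t_0+n)\le CW .$$

**Proposition 5.** *Every protocol in $\Pi$ satisfies $\Delta\ge c/W^2$.*

The proofs are in Secs. VI-B and VI-C. If $d_t$ stays close to $\rho$, the departures fluctuate less than the arrivals, and the backlog must absorb the difference. The square root has the same origin as in [7], namely a strictly convex cost for varying the service rate.

### D. Delay without state sharing

**Proposition 6.** *Every protocol in $\Pi_{\rm cca}$ satisfies $\Delta\ge c/W$.*

The proof is in Sec. VI-D. A node that hears only "busy" cannot tell how many others deferred with it. Its retries therefore pass fluctuations on to later slots, and it has no means of cancelling them.

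**Implication for Thm. 1.** If $\delta^++W/N\ge cW^{-j}$, then one of the two terms on the left is at least half the right side. Hence $W\ge c\min\{(\delta^+)^{-1/j},N^{1/(j+1)}\}$. Also, (3) gives $W\ge cN\delta^-$, since $e^{-\rho\mathcal E}-\varepsilon\ge-\varepsilon\rho\delta$. Together with $W\ge1$, these prove both lower bounds.

## IV. Protocol Design

Call a pair (node, arrival epoch) a *cell*. Cells are independently occupied with probability $\lambda$, and $N$ new cells appear in each slot. Both protocols below are collision-free, because distinct nodes use distinct minislots, as in [12].

### A. The RETRY protocol

In each slot, each waiting packet independently wakes its node with probability $r$. If node $i$ is awake, it attempts in minislot $i$. This is a discrete-time retrial queue [10], and it belongs to $\Pi_{\rm cca}$.

**Proposition 7.** *If $r=1/w$ with $w\ge2/\varepsilon$, then $\mathcal E\le\mathcal E_c+C/w$ and $W\le Cw$.*

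*Proof.* Let $z=1/(1-r)$, $m_t=\mathbb Ez^{Q(t)}$ and $\alpha=\mathbb Ez^{A(t)}$. Given the backlog, the slot is idle with probability $z^{-Q(t)}$. Therefore
$$m_{t+1}=\alpha\big((1-r)m_t+r\big),\qquad m_{-1}=1 .$$
Since $1\ge1/\alpha\ge1-\rho r/(1-r)$, the fixed point of this recursion lies in $[1,1/(\varepsilon-r)]$ and bounds every $m_t$. Jensen's inequality and $\ln z\ge r$ give
$$\mathbb EK(t)\le r\,\mathbb EQ(t)\le\ln\frac1{\varepsilon-r}=h_c+O(r).\qquad∎$$

### B. The BOOK protocol

To do better, we give deferring nodes appointments that fill future slots evenly. Assign each cell the weight $\lambda$, and put $g=h_c-\rho>0$. The receiver keeps a real pointer $P_t\ge t+1$, with $P_0=1$. Slot $t$ proceeds as follows.

1. Its *list* consists of the $N$ new cells, followed by the cells booked for slot $t$ in order of booking.
2. A node wakes only if it owns an occupied cell on the list. It attempts in the minislot given by the position of its first such cell. Thus the first occupied cell is served.
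3. The served cell and those before it are discarded. If the slot is idle, the whole list is discarded.
4. The cells behind the served one, of total weight $R_t$, are placed in order at the points $P_t,P_t+\sigma_t,P_t+2\sigma_t,\dots$, where $\sigma_t=\lambda(1+b_t)/g$. A cell placed at $y$ is booked for slot $\lfloor y\rfloor$.
5. The pointer becomes $P_{t+1}=\max\{P_t+R_t(1+b_t)/g,\ t+2\}$.

It remains to choose the stretch $b_t$. Let $X_t$ be the weight booked, before slot $t$, for slots $t$ and later. Let $H_t=P_t-t$. For a constant $\kappa$ and a parameter $w\ge2\kappa$, put
$$Y_t=2\kappa+\rho X_t+\varepsilon gH_t,\qquad b_t=\begin{cases}\kappa/Y_t,&Y_t\le w,\\-\kappa/w,&Y_t>w.\end{cases}$$

The acknowledgement carries $P_t$, $b_t$, the served position, and the number of cells already booked for slot $\lfloor P_t\rfloor$. From these, each awake node computes the new slots and positions of its packets, and sleeps until then. The receiver needs only the past starting minislots, which the nodes of [1] would learn by overhearing. Reusing uninspected cells is an idea from splitting algorithms [11], and steering a backlog by a small two-sided drift goes back to [7].

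**Proposition 8.** *There are $\kappa$ and $w_0$, depending only on $\rho$, such that for $w_0\le w\le N$, BOOK uses $O(N)$ minislots and has $\mathcal E\le\mathcal E_c+C/w^2$ and $W\le Cw$.*

The proof is in Sec. VI-E.

### C. A hybrid with TDMA

Set aside $k\le N/2$ nodes. Order the cells of the other nodes by epoch and cut them into batches of $N$. Call a slot *shared* if a batch is completed at its start. Of any two consecutive slots, at least one is shared. The pattern has period $N$, with $k$ unshared slots per period.

Give each of the $k$ nodes one unshared slot per period, in which it wakes only if it is nonempty. Run RETRY or BOOK on the shared slots alone, with each batch as the $N$ new cells.

Viewed at its own slots, a TDMA node is a unit-service queue with Binomial$(N,\lambda)$ arrivals, so its mean backlog is $O(1)$. An incomplete batch holds less than one packet on average. With $j=1$ for RETRY and $j=2$ for BOOK, the hybrid therefore has
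$$\mathcal E\le\mathcal E_c+Cw^{-j}-\frac kN(\mathcal E_c-1),\qquad W\le C(w+k).$$

*Proof of the upper bounds in Thm. 1.* If $\delta\ge N^{-j/(j+1)}$, take $k=0$ and let $w$ be a sufficiently large constant times $1+\delta^{-1/j}$. Otherwise take
$$w=N^{1/(j+1)},\qquad k=\left\lceil\frac{N(Cw^{-j}+\delta^-)}{\mathcal E_c-1}\right\rceil=O\big(N^{1/(j+1)}+N\delta^-\big).$$
These choices meet the budget and give the stated delay. They are inadmissible only if $k>N/2$ or $N$ is below a constant. In those cases pure TDMA, with $\mathcal E=1$ and $W=O(N)$, suffices. ∎

## V. Conclusion and Future Work

With symmetric traffic and ideal sensing, delay that does not grow with the network needs more than $\rho^{-1}\ln\frac1{1-\rho}$ wake-ups per packet, and any fixed excess over this number is enough. State sharing improves the delay near this threshold by a polynomial factor.

Several questions remain. For a fixed number of minislots our lower bounds apply, but we do not know the exact threshold. If headers may carry state but acknowledgements may not, we know only that the critical delay lies between orders $N^{1/3}$ and $N^{1/2}$. Unequal rates, CCA errors and the dependence of the constants on $\rho$ are also open.

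## VI. Appendix

### A. Proof of Prop. 3

Classify each node by its most recent revelation. It is *collided* if that was in a collision, and *loaded* if that was a success leaving packets behind. It is *fresh* if that was a success emptying its queue, or if it has never been revealed. We bound the successes of each type.

**Collided and loaded nodes.** A collision reveals two nodes, so collided nodes succeed at rate at most $2\langle\chi\rangle$.

Let $\beta$ be the rate of arrivals that find their own queue nonempty. Then
$$\beta\le\lambda\langle Q-D\rangle\le V-\lambda\rho .$$
If a success leaves packets behind, the next packet in that queue was such an arrival. So these successes have rate at most $V$, and the same holds for successes by loaded nodes.

**Fresh nodes.** Each busy period of a queue contains exactly one revelation of its node while fresh. Such revelations therefore have rate $\rho-\beta$.

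For a fresh node $i$, put $\mu=-\ln(1-p_i(t))$. Condition on $\mathcal G_t$ and on the other nodes' actions in slot $t$. Let $s\le p_i(t)$ be the conditional probability that $i$ is revealed, and put $\eta=-\ln(1-s)\le\mu$.

If $i$ is not revealed, this is all that the new entry says about $\omega_i$. An empty node is never revealed, so by Bayes' rule $\mu$ falls by $\eta$. If $i$ is revealed, regard $\mu$ as falling to zero and staying there until the node is fresh again. Since $\eta\ge2s/(2-s)$, the expected fall is
$$s\mu+(1-s)\eta\ \ge\ s\mu+s-\tfrac12s\eta\ \ge\ s+\tfrac12s\mu\ \ge\ s+\tfrac12s\,p_i(t).$$
Each arrival epoch raises $\mu$ by $-\ln(1-\lambda)\le\lambda+\lambda^2$, and the total fall cannot exceed the total rise. Summing over nodes and slots,
$$\tfrac12\Big\langle\sum_{i\text{ fresh and revealed}}p_i\Big\rangle\le N(\lambda+\lambda^2)-(\rho-\beta)=\lambda\rho+\beta\le V. \tag{4}$$

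**One slot.** Put $\gamma_i=\min\{a_i/2,1/e\}$. For $a_i\in[0,1]$ we have $e^{-a_i}\le1-a_i+a_i\gamma_i$, by Taylor's theorem and by convexity. Lemma 2 gives
$$e^{-h_t}\le\mathbb E\Big[\prod_{i\text{ attempts}}\gamma_i\ \Big|\ \mathcal G_t\Big].$$
The product equals $1$ in an idle slot and is at most $e^{-2}$ in a collision. In a success by node $i$ it is at most $\min\{p_i/2,1/e\}$. Use $p_i/2$ for fresh nodes and $1/e$ for the others. Then
$$\langle e^{-h}\rangle\le\langle u\rangle+\big(e^{-2}+2/e\big)\langle\chi\rangle+(1+1/e)V .$$
Since $e^{-2}+2/e<7/8$, this proves (2). By Jensen's inequality and $\langle h\rangle\le\rho\mathcal E$, the left side of (2) is at least $e^{-\rho\mathcal E}$. Now (1) gives (3). ∎

### B. Proof of Lem. 4

We have $\langle h\rangle+\langle L\rangle\le h_c+\rho\delta$. Combining this with (1) and (2),
$$\langle J(h)\rangle+\langle L\rangle+\frac{\langle\chi\rangle}{8\varepsilon}\le\rho\delta+\frac{3V}{2\varepsilon}\le C\Delta .$$
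By (2), the quantity $e^{-h_t}-u_t\in[0,1]$ has average $O(\Delta)$. Also $(e^{-h}-\varepsilon)^2\le CJ(h)$ for all $h\ge0$, because $J$ vanishes only at $h_c$, does so quadratically, and grows at infinity. Since $d_t=1-u_t-\chi_t$, both squared terms of $\xi_t$ have average $O(\Delta)$.

Finally, (4) and the rates found in Sec. VI-A give $\langle\zeta\rangle\le4V+2\langle\chi\rangle$. Hence $\langle\xi\rangle\le C\Delta$. Markov's inequality over the choice of $t_0$ yields a window with both stated properties. ∎

### C. Proof of Prop. 5

Since $W\ge1$, we may assume that $\Delta$ is below a small constant. Take the window of Lemma 4 and put
$$Z=\sum_{t\in I}\big(A(t+1)-\rho\big)-\sum_{t\in I}\big(D(t)-d_t\big).$$
The first sum has variance $n\rho(1-\lambda)\ge n\rho(1-\rho/2)$. The second is a sum of martingale differences, with variance
$$\sum_{t\in I}\mathbb E\,d_t(1-d_t)\le n\big(\rho(1-\rho)+C\sqrt\Delta\big).$$
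The triangle inequality gives $\|Z\|_2\ge c\sqrt n$.

Both sums have fourth moment $O(n^2)$: the first is a centered binomial, and Azuma's inequality applies to the second. Hölder's inequality gives $\mathbb E|Z|\ge\|Z\|_2^3/\|Z\|_4^2\ge c\sqrt n$.

On the other hand, $Z=Q(t_0+n)-Q(t_0)+\sum_{t\in I}(d_t-\rho)$. Therefore
$$c\sqrt n\le CW+Cn\sqrt\Delta .$$
Choosing $n=\lceil(2CW/c)^2\rceil$ proves the claim. ∎

### D. Proof of Prop. 6

Suppose the claim fails. Then, for the given $\rho$, there is a sequence of systems and protocols in $\Pi_{\rm cca}$ with $\Delta W\to0$. Put $n=\lceil W(\Delta W)^{-1/4}\rceil$. Since $W^2/N\le\Delta W$,
$$n\to\infty,\qquad W=o(n),\qquad n\Delta\to0,\qquad n^2\lambda\to0 .$$
Take the window $I$ of Lemma 4, so that $\sum_{t\in I}\mathbb E\xi_t=o(1)$. We will force about $\sqrt n$ slots to be idle. This destroys order $\sqrt n$ successes in the other slots, although their success probabilities barely change.

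**Step 1: the original run.** Call slot $t$ *regular* if $u_t\ge\varepsilon/2$. In a regular slot $h_t\le\ln(2/\varepsilon)$, by (1). Suppose an event $B$ implies that $i$ attempts in slot $t$ and, given $\mathcal G_t$, depends only on $\omega_i$. In a regular slot, Lemma 2 gives
$$\mathbb P(B\mid\mathcal G_t)\le\frac2\varepsilon\,\mathbb P(B,\ \text{no other node attempts in }t\mid\mathcal G_t). \tag{5}$$

For some deterministic $\eta\to0$, the following hold with probability $1-o(1)$.

- (a) Every slot of $I$ is regular, none is a collision, and $\sum_{t\in I}|d_t-\rho|\le\eta\sqrt n$.
- (b) $\Psi:=\sum_{t\in I\text{ regular}}\sum_ia_i(t)\big(p_i(t)+n\lambda\big)\le\eta$.
- (c) Every node that is awake in a slot of $I$ attempts in that slot.
- (d) Every node that attempts in $I$ holds exactly one packet at that time, and receives no later arrival in $I$.

Properties (a) and (c) follow from the bound on the defect, by the Markov and Cauchy–Schwarz inequalities. By (5), both $\mathbb E\Psi$ and the expected number of attempts in regular slots that violate (d) are at most $\frac2\varepsilon\big(\sum_{t\in I}\mathbb E\zeta_t+n^2\lambda\big)=o(1)$. This gives (b) and (d).

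**Step 2: a second run.** Form $S\subset I$ by including each slot with probability $\theta=n^{-1/2}$, independently of everything else. The second run, marked by primes, starts at $t_0$ with the same data and record as the first. Quantities such as $u'_t$ and $d'_t$ are the original functions evaluated on the second record.

Whenever $t\in S$ is regular in the second run, we *replace* each node that is about to attempt. Its data are redrawn from their conditional law, given the second record so far and given that the node does not attempt in $t$. The earlier record is unchanged, and slot $t$ becomes idle.

After this operation the data have exactly the original conditional law given an idle entry, by Lemma 2. By induction, given $S$ and the second record, the current data always have the original conditional law. Averaging over $S$, the second record has density
$$\Lambda=\prod_{t\in I\text{ regular}}\Big(1+\theta\Big(\frac{\mathbb 1\{t\text{ idle}\}}{u_t}-1\Big)\Big)$$
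with respect to the first. Under the original law each factor has conditional second moment at most $1+2\theta^2/\varepsilon$, so $\mathbb E\Lambda^2\le e^{2/\varepsilon}$. Properties (a) and (b) depend only on the record and the shared randomness. By Cauchy–Schwarz, they hold in the second run with probability $1-o(1)$.

A node replaced in slot $t$ holds a packet at some time from $t$ to the end of $I$ with conditional probability at most $p_i'(t)+n\lambda$. The successive conditional probabilities of making such a replacement therefore sum to at most $\Psi'$. Stopping before this sum exceeds $\eta$ shows that one is made with probability at most $\eta+\mathbb P(\Psi'>\eta)=o(1)$.

Let $G$ be the event that (a), (c) and (d) hold in the first run, (a) holds in the second, and every replaced node stays empty for the rest of $I$. Then $\mathbb P(G)=1-o(1)$.

**Step 3: comparing the runs on $G$.** Call a node *active* in a run if it has neither succeeded nor been replaced so far in $I$. We claim that inactive nodes never attempt, and that a node active in the second run is active in the first.

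Suppose this holds up to slot $t$. A node active in both runs has the same data in both, and since $t_0$ it has only slept or deferred. Because the protocol is in $\Pi_{\rm cca}$, its observations are identical, and so it chooses the same action. Thus the nodes about to attempt in the second run form a subset of those in the first, with the same minislots.

If the winner of the first run is active in the second, it is earliest there too, so it succeeds or is replaced. A winner in either run attempted in the first, so by (d) it has no further packet in $I$. Replaced nodes stay empty. This proves the claim. In particular, $D'(t)\le D(t)$ throughout $I$.

**Step 4: counting lost successes.** In the first run, call an attempt in $I$ a *retry* if the same node's previous attempt was unsuccessful and lay in a regular slot of $I$. Let $\Gamma$ be the set of slots whose only attempt is a retry. For $t\in\Gamma$, let $s(t)$ be the slot of that previous attempt.

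Since $|h-h_c|\le C\big(J(h)+\sqrt{J(h)}\big)$, the expected number of unsuccessful attempts in $I$ is $n(h_c-\rho)+o(n)$. All but at most $Q(t_0+n)$ of them are followed by another attempt of the same node in $I$, and $\mathbb EQ(t_0+n)=o(n)$. Since $h\le h_c+1+J(h)$, the expected number of attempts in irregular slots is $o(1)$. So regular slots contain at least $cn$ retries in expectation, and (5) gives $\mathbb E|\Gamma|\ge cn$.

Let $Z$ count the $t\in\Gamma$ with $s(t)\in S$ and $t\notin S$. As $S$ is independent of the first run,
$$\mathbb EZ=\theta(1-\theta)\,\mathbb E|\Gamma|\ge c\sqrt n .$$
Moreover, $Z$ is at most the number of attempts in regular slots of $S$. The number of attempts in a regular slot has bounded conditional second moment, so $\mathbb EZ^2\le C\,\mathbb E|S|^2=O(n)$.

On $G$, the sole attempter in a slot $t$ counted by $Z$ is inactive in the second run after slot $s(t)$. Hence $D(t)=1$ and $D'(t)=0$. Therefore, on $G$,
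$$Z\le\sum_{t\in I\setminus S}\big(D(t)-D'(t)\big)\le M-M'+2\eta\sqrt n, \tag{6}$$
where $M=\sum_{t\in I\setminus S}(D(t)-d_t)$ and $M'$ is its counterpart in the second run.

Given $S$, each of $M$ and $M'$ is a sum of martingale differences for its own record. Each thus has mean zero and second moment at most $n$. By Cauchy–Schwarz, the complement of $G$ contributes $o(\sqrt n)$ to the expectations of $Z$, $M$ and $M'$. Taking expectations in (6) on $G$ gives $c\sqrt n\le o(\sqrt n)$, a contradiction. ∎

### E. Proof of Prop. 8

Let $\mathbb E_t$ denote expectation given the outcomes and served positions before slot $t$. These depend only on discarded cells, so the remaining cells are still independently occupied with probability $\lambda$. If $\ell_t$ is the weight of the list in slot $t$, then
$$\mathbb E_tQ(t)=\rho+X_t,\qquad \mathbb E_tK(t)\le\ell_t,\qquad \mathbb E_tR_t=\ell_t-1+(1-\lambda)^{\ell_t/\lambda}.$$
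As $|b_t|\le\frac12$, booked cells are at least $\lambda/(2g)$ apart. Hence $\ell_t\le\rho+2g+\lambda$, so $O(N)$ minislots suffice, and $X_t\le2gH_t+\lambda$. Every list has at least $N\ge2$ cells, so $\mathbb E_tR_t\ge\rho-1+(1-\lambda)^N\ge\rho^2/4$.

**The drift of $Y$.** We have
$$X_{t+1}=X_t+R_t-(\ell_t-\rho),\qquad H_{t+1}=H_t+\frac{R_t(1+b_t)}g-1+F_t,$$
where $F_t\in[0,1]$ is the extra advance caused by the maximum in step 5. Substituting the formula for $\mathbb E_tR_t$ gives
$$m_t:=\mathbb E_t[Y_{t+1}-Y_t]=\varepsilon J(\ell_t)+\varepsilon b_t\,\mathbb E_tR_t+\varepsilon g\,\mathbb E_tF_t+e_t, \tag{7}$$
where $e_t=(1-\lambda)^{\ell_t/\lambda}-e^{-\ell_t}$.

There is a constant $C_1$, independent of $\kappa$ and $w$, with $|e_t|\le C_1/N$ and $|Y_{t+1}-Y_t|\le C_1$. Fix $\kappa\ge C_1$ such that
$$\varepsilon\rho^2\kappa/4\ge C_1+C_1^2+1 .$$
From now on constants may depend on $\kappa$. If $F_t>0$, then $H_{t+1}=1$, and so $Y_t\le C$.

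**Slots are filled evenly.** We claim that
$$J(\ell_t)\le C\big(Y_t^{-2}+w^{-2}\big). \tag{8}$$
This is trivial for $t=0$. For $t\ge1$, the pointer has crossed all of $[t,t+1)$ before slot $t$. Consider a slot $s<t$ in which its move met that interval. Then $t-s\le H_{s+1}+1\le CY_s$, and therefore
$$Y_t\le Y_s+C_1(t-s)\le CY_s .$$
If some such move has $F_s>0$, then $Y_t\le C$ and (8) is trivial. Otherwise the interval is covered by spacings $\lambda(1+b_s)/g$ with $|b_s|\le C(1/Y_t+1/w)$. Since $\lambda\le1/w$, this gives $\ell_t=h_c+O(1/Y_t+1/w)$, and (8) follows.

**The number of wake-ups.** If $Y_t\le w$, then (7) and $w\le N$ give $m_t\ge(C_1^2+1)/Y_t$. If $Y_t>w$, then $m_t\ge-C/w$. Using $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$, in both cases
$$\mathbb E_t[\ln Y_{t+1}-\ln Y_t]\ge Y_t^{-2}-Cw^{-2}.$$
Since $\ln Y_n=o(n)$ deterministically, summing gives $\langle Y^{-2}\rangle\le Cw^{-2}$. By (8), $\langle J(\ell)\rangle\le Cw^{-2}$. We convert this into a bound on $\mathcal E$ after showing that the delay is finite.

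**The delay.** If $Y_t\le w$, then (7) and (8) give $m_t\le C/Y_t$. If $Y_t>w\ge w_0$ and $w_0$ is large enough, then $F_t=0$ and $m_t\le Cw^{-2}-1/w\le-1/(2w)$. In both cases
$$\mathbb E_t[Y_{t+1}^2-Y_t^2]\le C-Y_t/w .$$
Summing gives $\langle Y\rangle\le Cw$, and hence $W\le Cw$.

Finally, $W<\infty$ and there are no collisions, so the expected fraction of idle slots tends to $\varepsilon$. Slot $t$ is idle with conditional probability at most $e^{-\ell_t}$. Averaging the identity $\ell_t=h_c+J(\ell_t)+1-e^{-\ell_t}/\varepsilon$ gives
$$\rho\mathcal E\le\langle\ell\rangle\le h_c+Cw^{-2}.\qquad∎$$
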